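\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[The possible duality gaps in polynomial optimization]{The possible duality gaps of semidefinite programming for polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which pairs of sequences $(f_k^*,q_k^*)$ occur, for large $k$, as the primal and dual optimal values of Lasserre's relaxations of a feasible polynomial optimization problem with rational coefficients. Apart from monotonicity, boundedness and an evident computability condition, the only restriction is $q_k^*\le f_k^*\le q_{Ck}^*$ for some constant $C$. If the equality constraints generate the vanishing ideal of the feasible set, the only restriction is $q_k^*\le f_k^*\le q_{k+c}^*$. Thus the duality gap can be positive at every order, or exactly at the prime orders, and its absence is undecidable. A gap at every order also occurs for Archimedean problems.
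\end{abstract}

\maketitle

\section{Introduction}

A polynomial optimization problem (POP) is given by elements $f,g_i,h_j$ of $\R[x]=\R[x_1,\dots,x_n]$:
\begin{align}
\text{minimize }& f(x)\nonumber\\
\text{subject to }& g_i(x)\ge0,\ i=1,\dots,\ell;\label{pop}\\
& h_j(x)=0,\ j=1,\dots,m.\nonumber
\end{align}
Its feasible set $K$ is always assumed nonempty. We put $I=\langle h_1,\dots,h_m\rangle$ and write $\cI(K)$ for the ideal of polynomials vanishing on $K$.

Let $\R[x]_k$ consist of the polynomials of degree at most $k$. With $g_0=1$, set
\[
M_k=\Big\{\sum_{i=0}^\ell\sigma_ig_i+\sum_{j=1}^m r_jh_j\ \Big|\ \sigma_i\in\textstyle\sum\R[x]^2,\ r_j\in\R[x],\ \deg\sigma_ig_i\le k,\ \deg r_jh_j\le k\Big\}.
\]
The quadratic module $M=\bigcup_kM_k$ is \emph{Archimedean} if it contains $R-|x|^2$ for some $R$. Let $k_0$ be the largest degree in \eqref{pop}. For $k\ge k_0$, Lasserre's relaxation \cite{Las} of order $k$ is the pair of semidefinite programs (SDPs)
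\begin{align*}
(\cP_k)\qquad f_k^*&=\inf\{L(f)\mid L\colon\R[x]_k\to\R\text{ linear},\ L(1)=1,\ L(M_k)\subset[0,\infty)\},\\
(\cD_k)\qquad q_k^*&=\sup\{q\in\R\mid f-q\in M_k\}.
\end{align*}
Both sequences are nondecreasing, and $q_k^*\le f_k^*\le\inf_Kf$. The difference $f_k^*-q_k^*$ is the duality gap.

Earlier work gives sufficient conditions for the gap to vanish. Lasserre \cite{Las} assumed that $K$ has an interior point; see also Schweighofer \cite{Sch}, who gave an example with a gap at a low order. Marshall \cite{Mar03} assumed $\cI(K)\subset M$ and worked modulo $\cI(K)$. Sekiguchi, Takenawa and Waki \cite{STW} proposed the verifiable condition $\cI(K)=I$, together with an algorithm which enforces it. Josz and Henrion \cite{JH} assumed that a ball constraint is one of the $g_i$. For general constraints, Baldi and Mourrain \cite{BM} identified the dual of the moment hierarchy with the sum of squares hierarchy enlarged by the radical of $M\cap-M$. These results leave open whether the gap always disappears for large $k$. We know of no published example with a gap at infinitely many orders.

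In this paper we determine all possible behaviours of the pair $(f_k^*,q_k^*)$ for large $k$ (Theorem~\ref{main}). There are three cases:
\[
\begin{array}{ll}
\text{arbitrary constraints:}& q_k^*\le f_k^*\le q_{Ck}^*,\\[2pt]
\cI(K)=I\text{:}& q_k^*\le f_k^*\le q_{k+c}^*,\\[2pt]
h_1,\dots,h_m\text{ an H-basis of }\cI(K)\text{:}\quad& q_k^*=f_k^*.
\end{array}
\]
These relations follow by combining known arguments. Our contribution is the converse. In each case, \emph{any} two bounded nondecreasing sequences which satisfy the relation, and which are the values of SDPs constructible in polynomial time, come from a single POP with compact feasible set. In this sense Lasserre's hierarchy is universal among hierarchies of SDPs.

It follows that the set of orders with a gap can be prescribed (Corollary~\ref{cor}) and that no algorithm tests the absence of gaps (Theorem~\ref{undec}). It also follows that Proposition~2.1 of \cite{STW}, which asserts that $\cI(K)=I$ excludes gaps, needs a further hypothesis even for large $k$ (Remark~\ref{stw}).

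The modules in Theorem~\ref{main} are not Archimedean, and in general they cannot be: for Archimedean $M$ the error $\min_Kf-q_k^*$ is $O(k^{-2}\log^4k)$ \cite{Blo}. We do not classify the Archimedean pairs. We do show that there too the dual can lag behind the primal by any fixed number of orders (Theorem~\ref{delay}), so that the gap can be positive at every order.

Section 2 states the main theorem and proves the necessity of its conditions. Section 3 treats Archimedean problems. Section 4 encodes a sequence of SDPs in one linear system of polynomials. Section 5 turns this system into a POP and completes the proofs.

\section{Duality}

We call a real sequence $(v_k)$ \emph{uniform} if some algorithm, given a large $k$, writes in time $k^{O(1)}$ an SDP with rational data whose optimal value is $v_k$. The value may be a supremum or an infimum, and need not be attained. For example, a rational sequence computable in time $k^{O(1)}$ is uniform.

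A POP \emph{realizes} a pair $(a,b)$ of real sequences if its coefficients are rational and $f_k^*=a_k$, $q_k^*=b_k$ for all large $k$. The redundant constraint $1+x_1^{2N}\ge0$ raises $k_0$ and changes no $M_k$. Hence ``all large $k$'' can always be turned into ``all $k\ge k_0$''.

Elements $p_1,\dots,p_s$ of an ideal $J$ form an \emph{H-basis} if each $p\in J$ is a sum $\sum r_lp_l$ with $\deg r_lp_l\le\deg p$. A Gr\"obner basis for a degree order is an H-basis.

\begin{theorem}\label{main}
A pair $(a,b)$ can be realized only if, for large $k$, both sequences are uniform, bounded and nondecreasing, and $b_k\le a_k$. Suppose that these conditions hold. Then $(a,b)$ is realized
\begin{enumerate}
\item[(i)] by some POP if and only if there is $C$ with $a_k\le b_{Ck}$ for all large $k$;
\item[(ii)] by a POP with $\cI(K)=I$ if and only if there is $c$ with $a_k\le b_{k+c}$ for all large $k$;
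\item[(iii)] by a POP whose equations form an H-basis of $\cI(K)$ if and only if $a_k=b_k$ for all large $k$.
\end{enumerate}
In each case $K$ can be chosen compact. If $\lim a_k$ is rational, one can also arrange that $\min_Kf=\lim a_k$. In {\rm(ii)} two equations with everywhere independent gradients suffice. In {\rm(iii)} no equations are needed, and $K$ has interior points.
\end{theorem}

The ``if'' parts are proved in Section 5. We first note some consequences.

\begin{corollary}\label{cor}
Consider POPs with rational coefficients, $K$ compact and $\cI(K)=I$.
\begin{enumerate}
\item[(1)] Let $A\subset\N$ be a set such that $k\in A$ is decidable in time $k^{O(1)}$. Some such POP has a gap at an order $k\ge k_0$ if and only if $k\in A$.
\item[(2)] A real number equals $\lim q_k^*$ for some such POP if and only if it is the limit of a computable nondecreasing sequence of rationals. In particular, the limit can be transcendental or uncomputable.
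\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $a_k=\sum_{j\in A,\,j\le k}2^{-j}$ and $b_k=a_{k-1}$. For the ``if'' part of (2), let $a_k=b_k$ be the last term produced within $k$ steps of the computation. Conversely, $q_k^*$ can be approximated effectively by Tarski's decision procedure.
\end{proof}

\begin{example}
By (i), there is a POP with minimum $0$ for which $f_k^*=-4^{-k}$ and $q_k^*=-2^{-k}$. Both hierarchies converge to the minimum, at different exponential rates. By (ii), this is impossible when $\cI(K)=I$.
\end{example}

The rest of this section proves the ``only if'' parts. The set $M\cap-M$ is an ideal. Put $J=\sqrt{M\cap-M}$ and $J_k=J\cap\R[x]_k$, so that $I\subset J\subset\cI(K)$. The next two lemmas are known; see \cite{PS,Mar03,Mar08,STW} for the first and \cite{JH} for the idea of the second.

\begin{lemma}\label{closed}
The cone $M_k+J_k$ is closed. If $f_k^*$ is finite, then $f-f_k^*$ lies in the closure of $M_k$, and hence in $M_k+J_k$.
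\end{lemma}

\begin{proof}
Suppose that $s,s'\in M$ and $s+s'\in J$. Then $(s+s')^N\in-M$ for some odd $N$. Each term of the binomial expansion lies in $M$. Hence $s^N\in M\cap-M$, and $s\in J$.

In the space $\{p\mid\deg p^2g_i\le k\}$, choose a complement $V_i$ of the subspace $\{p\mid pg_i\in J\}$. Modulo $J_k$, the cone $M_k$ is a linear image of the cone of tuples of positive semidefinite Gram matrices on the $V_i$. Suppose that a sum of terms $p^2g_i$ with $p\in V_i$ lies in $J$. By the first paragraph each term lies in $J$, so $pg_i\in J$ and $p=0$. Thus the kernel of the linear map meets the cone only in $0$, and the image is closed.

If $f-f_k^*$ were outside the closure of $M_k$, some $L$ would be nonnegative on $M_k$ with $L(f-f_k^*)<0$. Add to $L$ a small positive multiple of the evaluation at a point of $K$, and normalize. This contradicts the definition of $f_k^*$.
\end{proof}

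\begin{lemma}\label{ball}
Let $p=\sum p_\alpha x^\alpha\ne0$, $\rho>0$ and $B\ge\sum|p_\alpha|\rho^{|\alpha|}$. Then $B+p=\sigma+\sigma'(\rho^2-|x|^2)$, where $\sigma,\sigma'$ are sums of squares and both terms have degree at most $\deg p+1$.
\end{lemma}

\begin{proof}
We may assume $\rho=1$. For monomials $\mu,\mu'$ we have
\begin{gather*}
1-(x_i\mu)^2=(1-\mu^2)+\mu^2\Big(1-|x|^2+\sum_{j\ne i}x_j^2\Big),\\
2(1\pm\mu\mu')=(1-\mu^2)+(1-\mu'^2)+(\mu\pm\mu')^2 .
\end{gather*}
By induction, the first identity represents $1-\mu^2$ in degree $2\deg\mu$. Apply the second to each monomial of $p$, split into two factors of degree at most $\lceil(\deg p)/2\rceil$.
\end{proof}

\begin{proposition}\label{laws}
For every POP there is $C$ such that $f_k^*\le q_{Ck}^*$ for all large $k$. If $\cI(K)\subset M$ or $M$ is Archimedean, there is $c$ such that $f_k^*\le q_{k+c}^*$ for all $k\ge k_0$. If $h_1,\dots,h_m$ is an H-basis of $\cI(K)$, then $f_k^*=q_k^*$ for all $k\ge k_0$.
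\end{proposition}

\begin{proof}
We may assume that $f_k^*$ is finite. Fix an H-basis $p_1,\dots,p_s$ of $J$. By Lemma~\ref{closed},
\[
f-f_k^*\in M_k+\sum_lr_lp_l,\qquad\deg r_lp_l\le k.
\]

For the first assertion we use a device of Nie \cite{Nie}. Choose $N\ge1$ and $c$ with $-p_l^{2N}\in M_c$ for all $l$. Then $u=r_lp_l$ satisfies $-u^{2N}\in M_{2Nk+c}$. Given $\varepsilon>0$, the univariate polynomial $\varepsilon+u+\gamma u^{2N}$ is a sum of squares for large $\gamma$. Hence $\varepsilon+u\in M_{2Nk+c}$, and $f_k^*\le q^*_{2Nk+c}$.

If $\cI(K)\subset M$, then $J=\cI(K)$, so $\pm p_l\in M_c$ for some $c$. Each $r_l$ is a difference of sums of squares of degree at most $k+1$. Thus $f-f_k^*\in M_{k+c+1}$. If the $h_j$ form an H-basis of $\cI(K)$, then $J_k\subset M_k$, so $f-f_k^*\in M_k$.

Finally, let $\rho^2-|x|^2\in M_c$ with $\rho>0$. By Lemma~\ref{closed}, $f-f_k^*\in M_k+p$ with $p\in\R[x]_k$ arbitrarily small. Lemma~\ref{ball} gives $f-f_k^*+\varepsilon\in M_{k+c}$ for every $\varepsilon>0$.
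\end{proof}

For a fixed POP with rational coefficients, $(\cP_k)$ and $(\cD_k)$ can be written down in time $k^{O(1)}$. Together with Proposition~\ref{laws}, this proves all the necessity statements of Theorem~\ref{main}.

\section{Real ideals and Archimedean problems}

All our gaps come from the following lemma. It gives two ways of imposing $z=0$ which the primal problem exploits at a lower order than the dual one.

\begin{lemma}\label{zero}
Let $t,z,w$ be distinct variables, and let $L$ be feasible for $(\cP_k)$.
\begin{enumerate}
\item[(1)] If $z^N=0$ is a constraint and $k\ge2N$, then $L(zp)=0$ for $\deg p\le k-2$.
\item[(2)] If $w=0$ and $z-t^{2c}w=0$ are constraints and $k\ge2c+2$, then $\pm zp\in M_k$ for $\deg p\le k-2c-1$, and $L(zp)=0$ for $\deg p\le k-c-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\lfloor k/2\rfloor$. For monomials $\mu,\mu'$ of degree at most $\kappa$, the Cauchy--Schwarz inequality shows that $L(\mu^2)=0$ implies $L(\mu\mu')=0$.

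(1) Suppose that $2\le l\le N$ and that $L$ kills the multiples of $z^l$ of degree at most $2\kappa$; this holds for $l=N$. A monomial of degree at most $2\kappa$ divisible by $z^{l-1}$ is a product $\mu\mu'$ as above with $z^{l-1}\mid\mu$. Then $z^l\mid\mu^2$, so $L$ kills this monomial too. We descend to the multiples of $z$, and note that $2\kappa\ge k-1$.

(2) The first assertion follows from $zp=p\,(z-t^{2c}w)+pt^{2c}w$. It gives $L((z\mu)^2)=0$ for $\deg\mu\le\kappa-c-1$. Hence $L(zp)=0$ for $\deg p\le2\kappa-c-1$.
\end{proof}

Consider a POP without equations whose feasible set has an interior point. It has no gap, by Proposition~\ref{laws}; write $v_k=f_k^*=q_k^*$. We may assume $g_i\ne0$ and put $d_i=\deg g_i$. For $c\ge1$, introduce variables $z_1,\dots,z_\ell,w$ and the equivalent problem
\begin{align}
\text{minimize }& f(x)\nonumber\\
\text{subject to }& \tilde g_i:=g_i(x)+z_ix_1^{d_i+2c-1}+wx_1^{d_i+3c}\ge0,\ i=1,\dots,\ell;\label{pop2}\\
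& w=0,\quad z_i-x_1^{2c}w=0,\ i=1,\dots,\ell.\nonumber
\end{align}
Its feasible set is $K\times\{0\}$. Its equations have independent gradients and generate the real prime ideal $\langle z,w\rangle=\cI(K\times\{0\})$. It is Archimedean if the original problem is.

\begin{theorem}\label{delay}
For $k\ge k_0+4c$, the primal and dual values of \eqref{pop2} are
\[
\tilde f_k^*=v_{k-3c-1},\qquad \tilde q_k^*=v_{k-4c}.
\]
In particular, if $c\ge2$ and $(v_k)$ is not eventually constant, then \eqref{pop2} has a gap at infinitely many orders.
\end{theorem}

\begin{proof}
Note that $\deg\tilde g_i=d_i+3c+1$ for $i\ge1$. Let $L$ be primal feasible for \eqref{pop2} at order $k$. If $\deg p^2g_i\le k-3c-1$, then Lemma~\ref{zero}(2) gives $L(p^2g_i)=L(p^2\tilde g_i)\ge0$. So $L$ restricts to a feasible point of $(\cP_{k-3c-1})$, and $\tilde f_k^*\ge v_{k-3c-1}$.

Conversely, if $\tilde f_k^*$ is finite, apply Lemma~\ref{closed} to \eqref{pop2} and set $z=w=0$. This gives $f-\tilde f_k^*=\sum_{i\ge0}\sigma_ig_i$ with $\deg\sigma_ig_i\le k-3c-1$ for $i\ge1$, and therefore also for $i=0$. Thus $\tilde f_k^*\le v_{k-3c-1}$.

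If $f-q=\sum\sigma_ig_i$ in $M_{k-4c}$, replace each $g_i$ by $\tilde g_i$. The additional terms are cancelled at order $k$ by $w=0$ and by the first assertion of Lemma~\ref{zero}(2). Hence $\tilde q_k^*\ge v_{k-4c}$.

Finally, take a dual feasible point of \eqref{pop2} at order $k$ and set $w=0$:
\[
f-q=\sum_lp_{0l}^2+\sum_{i\ge1}\sum_lp_{il}^2\,(g_i+z_ix_1^{d_i+2c-1})+\sum_{i\ge1}r_iz_i,\qquad\deg r_i\le k-2c-1 .
\]
Put $\sigma_i=\sum_lp_{il}(x,0)^2$, so that $f-q=\sum\sigma_ig_i$. Let $D=\max_{i\ge0}\deg\sigma_ig_i$, and suppose that $D>k-4c$. Since $D>\deg f$, the maximum is attained at some $i\ge1$. Differentiating in $z_i$ at $z=0$, we obtain
\[
-\sigma_ix_1^{d_i+2c-1}=2\sum_{j\ge0}\sum_lp_{jl}\frac{\partial p_{jl}}{\partial z_i}\,g_j+r_i .
\]
The left side has degree $D+2c-1$. On the right, $p_{jl}(x,0)$ has degree at most $(D-d_j)/2$, and the derivative has degree at most $(k-d_j)/2-1$. So the right side has degree at most
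\[
\max\{(D+k)/2-1,\ k-2c-1\}<D+2c-1 ,
\]
a contradiction. Therefore $f-q\in M_{k-4c}$.
\end{proof}

\begin{example}\label{stengle}
Take Stengle's example \cite{Ste}, $f=1-x^2$ and $g=(1-x^2)^3$ in one variable. For large $R$, the polynomial $R-x^6-2g$ is a sum of squares, so $R-x^6\in M_6$. Hence $M$ is Archimedean, and the feasible set of $(\cP_k)$ is compact for even $k$. Since $f$ has a simple zero at $1$, it is not in $M$. So $v_k<0$, by Lemma~\ref{closed}.

We claim that $v_k<v_{k+8}$ for all $k\ge6$. As $M_{2r+1}=M_{2r}$, we may take $k$ even. Write $f-v_k=\sigma_0+\sigma_1g$ in $M_k$. Then $\sigma_0(1)>0$; let $p^2\ne0$ be one of the squares in $\sigma_0$, and let $d=\deg p\le k/2$. Suppose that an optimal $L$ of order $k+8$ has $L(f)=v_k$. Then $L(p^2)=0$, so $L(pr)=0$ for $\deg r\le k/2+4$. The functional $L'(s)=L(s\bmod p)$ on $\R[x]$ therefore agrees with $L$ up to degree $2d+4$. Reducing $s$ modulo $p$ shows that $L'(s^2)\ge0$ and $L'(s^2g)\ge0$ for all $s$. But $L'(f)=v_k<0$, whereas $f+\varepsilon\in M$ for all $\varepsilon>0$ by Putinar's theorem \cite{Put}. This proves the claim.

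With $c=9$, Theorem~\ref{delay} now gives an Archimedean POP in three variables with $\cI(K)=I$ and a positive gap at every order $k\ge42$. Henrion's formula $v_{2r}=-1/(r(r-2))$ \cite{Hen} shows that $c=3$ suffices, and gives
\[
\tilde f_k^*=\frac{-1}{(r-5)(r-7)},\qquad\tilde q_k^*=\frac{-1}{(r-6)(r-8)}\qquad(r=\lfloor k/2\rfloor\ge9).
\]
\end{example}

\begin{remark}\label{stw}
Example~\ref{stengle} satisfies the hypotheses of Proposition~2.1 and Corollary~2.3 of \cite{STW}. The argument given there shows that $M_k+(I\cap\R[x]_k)$ is closed, but this cone may be larger than $M_k$. The aim of \cite{STW} is achieved if the output of its Algorithm~4.2 is completed to an H-basis.
\end{remark}

\section{Linear systems of polynomials}

A \emph{system} has finitely many unknown polynomials $p$. Each may involve only a prescribed subset $x_p$ of the variables, and some are required to be sums of squares. They are subject to finitely many equations $\sum_pc_p\,p=c_0$ with $c_p,c_0\in\Q[x]$. The system is \emph{homogeneous} if every $c_0$ is zero.

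The \emph{degree} of a solution is the largest degree of the unknowns $p$ and the products $c_pp$. Its \emph{height} is the largest absolute value of a coefficient of an unknown. We write $\|p\|$ for the sum of the absolute values of the coefficients of $p$. The aim of this section is the following statement.

\begin{proposition}\label{program}
Let $(v_j)_{j\ge0}$ be a uniform sequence in $[0,1]$, given by SDPs for all $j\ge0$. There is a homogeneous system with unknowns including $\lambda=\sum\lambda_jt^j\in\R[t]$ and $v\in\R$ such that:
\begin{enumerate}
\item[(1)] every solution has $\lambda_j\ge0$ for all $j$, and $v\le\sum_j\lambda_jv_j$;
\item[(2)] for every large $j$ there is a solution with $\lambda=t^j$ and $v=v_j$, of degree at most $j$ and of height bounded independently of $j$.
\end{enumerate}
\end{proposition}

We need three lemmas. The first expresses positive semidefiniteness of a matrix of arbitrary size. Let $Y,Z$ be tuples of variables of equal length. We identify $G=\sum G_{\alpha\beta}Y^\alpha Z^\beta$ with the matrix $(G_{\alpha\beta})$.

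\begin{lemma}\label{psd}
There is a homogeneous system with an unknown $G\in\R[Y,Z]$ which is symmetric and positive semidefinite in every solution. Every such $G$ extends to a solution of degree at most $\deg G+2$ and height at most $4\|G\|$.
\end{lemma}

\begin{proof}
Take one more variable $\zeta$, unknowns $A\in\R[Y]$ and $A'\in\R[Z]$, unknowns $E_l$, and a sum of squares $\sigma$. Impose
\[
\sigma=A+2\zeta G+\zeta^2A',\qquad\sigma=(1+\zeta)E_0+\sum_{l\ge1}(Z_l-Y_l)E_l .
\]
The first equation gives $\sigma=\sum(p_i+\zeta p_i')^2$ with $\sum p_i^2=A$ and $\sum p_i'^2=A'$. Hence $p_i\in\R[Y]$ and $p_i'\in\R[Z]$. Setting $Z=Y$ and $\zeta=-1$ in the second gives $p_i(Y)=p_i'(Y)$. Thus $G=\sum p_i(Y)p_i(Z)\succeq0$.

Conversely, such a $G$ defines $\sigma=\sum(p_i(Y)+\zeta p_i(Z))^2$, and $\|\sigma\|\le4\|G\|$. Substitute $\zeta=-1$, $Z_1=Y_1$, $Z_2=Y_2,\dots$ in turn, and take the divided differences as the $E_l$. Their coefficients are at most $\|\sigma\|$ in absolute value.
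\end{proof}

The second lemma moves coefficients around. Call a partial map $\pi$ from $\N^r$ to $\N^{r'}$ \emph{simple} if $|\pi(\alpha)|=O(|\alpha|+1)$ and a Turing machine with work space $O(\log(|\alpha|+2))$ decides its domain and computes it. Let $\pi_*$ be the linear map which sends the monomial with exponent $\alpha$ to the monomial with exponent $\pi(\alpha)$ in $r'$ other variables, or to $0$ if $\pi(\alpha)$ is undefined. As in Mayr and Meyer \cite{MM}, we let monomials represent the contents of counters.

\begin{lemma}\label{push}
If $\pi$ is simple, there is a homogeneous system with unknowns $U,V$ such that $V=\pi_*U$ in every solution. Every $U$ extends to a solution of degree $O(\deg U+1)$ and height at most $\|U\|$.
\end{lemma}

\begin{proof}
A counter machine has finitely many states and counters. In each nonhalting state it does one of two things. It may increment a specified counter and pass to a specified state. Or it may test a specified counter, passing to one state if the counter is zero, and otherwise decrementing it and passing to another state.

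By the standard simulation \cite{FMR}, $\pi$ is computed by such a machine with all counters $O(|\alpha|+1)$. Indeed, one cuts the work tape into a bounded number of pieces of at most $\log_2(|\alpha|+2)$ bits and stores each in a counter. The machine starts with $\alpha$ in the input counters and $0$ elsewhere. If $\pi(\alpha)$ is defined, it halts in the accepting state with $\pi(\alpha)$ in the output counters and $0$ elsewhere. Otherwise it halts in a rejecting state.

Take a variable $x_i$ for each counter, the input and output counters corresponding to the variables of $U$ and $V$. Take an unknown $H_s$ for each state $s$. A state $s$ which increments counter $i$ sends $x_iH_s$ to its successor. If $s$ tests counter $i$, we impose $H_s=H_s^0+x_iH_s^1$ with $H_s^0$ independent of $x_i$, and $s$ sends $H_s^0$ and $H_s^1$ to the two respective successors. We require each $H_s$ to be the sum of what it receives, plus $U$ if $s$ is the initial state. Finally we impose $V=H_{\rm accept}$.

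Regard the coefficients of the $H_s$ as a finitely supported function $H$ on configurations. The equations say that
\[
H(\gamma)=U(\gamma)+\sum_{\gamma'\to\gamma}H(\gamma'),
\]
where $U(\gamma)$ is the coefficient of $x^\alpha$ in $U$ if $\gamma$ is the initial configuration with input $\alpha$, and is $0$ otherwise. One solution is the sum of the indicator functions of the runs, weighted by the coefficients of $U$. It has $V=\pi_*U$. It obeys the stated bounds, since a halting run visits no configuration twice.

Consider the difference of two solutions with the same $U$. Each configuration in its support has a predecessor in the support. The machine is deterministic, so a choice of predecessors is an injection of this finite set into itself, hence a bijection. Thus every configuration in the support has a successor, and none is halting. So $V$ is the same in all solutions.
\end{proof}

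The third lemma is a normal form for uniform sequences. Its second step uses repeated squaring and its dual, as in \cite{TV}. Its third step uses the simulation of circuits by linear programs \cite{DLR}.

\begin{lemma}\label{normal}
Let $(v_j)$ be as in Proposition~\ref{program}. There are a constant $B$ and lists $\mathcal E_j$ of homogeneous linear equations, with integer coefficients, in the entries of a symmetric matrix $X$ of size $(j+2)^{O(1)}$, such that:
\begin{enumerate}
\item[(1)] every solution $X\succeq0$ of $\mathcal E_j$ has $X_{22}\le v_jX_{11}$;
\item[(2)] some solution $X\succeq0$ has $X_{11}=1$, $X_{22}=v_j$ and $\sum|X_{ab}|\le B$;
\item[(3)] the absolute values of all coefficients of any one entry add up to at most $B$, and $\mathcal E_j$ can be printed using work space $O(\log(j+2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: attainment.} Ramana \cite{Ram} constructs in polynomial time, from any SDP with finite optimal value, an SDP of the opposite sense which attains the same value. Applying this once or twice and passing to standard form, we get
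\[
v_j=\max\{W_{22}\mid W\succeq0,\ \mathcal A(W)=0,\ W_{11}=1\}.
\]
Here $\mathcal A$ is a list of integer linear forms computed in polynomial time. After padding with zeros, the size of $W$, the number of forms and the number of binary digits of each coefficient are fixed polynomials in $j$.

Every $W\succeq0$ with $\mathcal A(W)=0$ has $W_{22}\le v_jW_{11}$; if $W_{11}=0$, add $W$ to an optimal matrix to see this. By the singly exponential bit size bounds for eliminating one block of quantifiers and for sample points \cite[Chapters 13, 14]{BPR}, some optimal $W^*$ has entries of absolute value at most $2^{2^N}$, where $N$ is a fixed polynomial in $j$.

\emph{Step 2: bounded entries.} Drop the condition $W_{11}=1$. Add scalars $u,v\ge0$ and $s_i,\mu_i,\rho_i$, subject to
\begin{gather*}
\begin{pmatrix}v&s_i\\ s_i&s_{i+1}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}2\mu_{i+1}&\mu_i\\ \mu_i&2\rho_i\end{pmatrix}\succeq0\qquad(0\le i<N),\\
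2s_0=v,\qquad s_N=W_{22},\qquad\mu_N=u,\qquad\mu_0=2W_{11}+2\sum\rho_i .
\end{gather*}
Put $\delta_i=2^{-2^i}$. The first matrices give $s_i\ge\delta_iv$. The second ones, evaluated at the vector $(\delta_i,-1)$, give $\delta_i\mu_i-\rho_i\le\delta_{i+1}\mu_{i+1}$. Summing these inequalities yields $W_{11}\le\delta_Nu$. Hence $\delta_Nv\le W_{22}\le v_j\delta_Nu$, that is, $v\le v_ju$. A solution with all unknowns in $[-1,1]$ is
\[
u=1,\quad v=v_j,\quad W=\delta_NW^*,\quad s_i=\delta_iv_j,\quad\mu_i=2\delta_i\mu_{i+1},\quad\rho_i=\delta_{i+1}\mu_{i+1}.
\]

\emph{Step 3: logarithmic space.} Everything except $\mathcal A$ can already be printed in logarithmic space. Write each coefficient of $\mathcal A$ as a difference of natural numbers. Their binary digits are computed in polynomial time. So they are the values of gates in a circuit of NOT and AND gates, with constant inputs, which can be printed in logarithmic space \cite{Lad}.

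Take a scalar $\beta$ for each gate, to be forced to equal $u$ times the value of the gate. For inputs and NOT gates this is a linear equation. Suppose that $\beta=\epsilon u$ with $\epsilon\in\{0,1\}$. Then the inequalities
\[
|\eta|\le\beta,\qquad|\xi-\eta|\le u-\beta
\]
force $\eta=\epsilon\xi$, and they can be satisfied whenever $|\xi|\le u$. We use them for the AND gates, and to multiply the entries of $W$ by the digits. Each equation of $\mathcal A$ then takes the form $\sum\pm2^{-l}\eta=0$ with $l\ge0$. Replace $2^{-l}\eta$ by the end of a halving chain $\eta=2\eta_1$, $\eta_1=2\eta_2,\dots$.

Next replace inequalities by equations with nonnegative slacks, frequently used unknowns by chains of copies, and free scalars by differences of nonnegative ones. Now (3) holds. The solution of Step 2 extends to a solution with $P=(j+2)^{O(1)}$ entries, each bounded by an absolute constant. Finally, introduce $u'=2^lu$ and $v'=2^lv$ by halving chains of a common length $l\ge\log_2P$. Rescaled so that $u'=1$, the solution has a bounded sum of absolute values. Place all matrices and nonnegative scalars as diagonal blocks of $X$, with $X_{11}=u'$ and $X_{22}=v'$.
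\end{proof}

\begin{proof}[Proof of Proposition~\ref{program}]
For $\nu\in\N^3$ put $j(\nu)=\nu_1\nu_2+\nu_3$. There is a fixed $d$ such that the row numbers and equation numbers of $\mathcal E_{j(\nu)}$ have at most $d$ digits in base $|\nu|+2$. We identify these numbers with their digit vectors in $\N^d$. Take the matrix $G$ of Lemma~\ref{psd} with rows indexed by $\N^{3+d}$. Let $X^\nu\succeq0$ be its principal submatrix on the rows $(\nu,a)$, where $a$ runs over the row numbers for $\mathcal E_{j(\nu)}$.

Consider the polynomial whose coefficient at the exponent $(\nu,i)$ is the left side of the $i$th equation of $\mathcal E_{j(\nu)}$, evaluated at $X^\nu$. By Lemma~\ref{normal}(3), it is a signed sum of at most $2B$ polynomials $\pi_*G$ with $\pi$ simple. Namely, for each sign and each $l\le B$, let $\pi$ send an entry of $X^\nu$ to the $l$th equation in which it occurs with that sign, counted with multiplicity. By Lemma~\ref{push} we can require this polynomial to vanish. Then every $X^\nu$ solves $\mathcal E_{j(\nu)}$. The same lemma provides unknowns
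\[
\Lambda(s_1,s_2,s_3)=\sum_\nu X^\nu_{11}s^\nu,\qquad v=\sum_\nu X^\nu_{22}.
\]
For a given $\nu$, let $X^\nu$ be the matrix of Lemma~\ref{normal}(2), and let $G$ vanish elsewhere. This gives a solution with $\Lambda=s^\nu$ and $v=v_{j(\nu)}$. Its height is bounded independently of $\nu$, and its degree is at most $C_0(|\nu|+1)$ for a constant $C_0$.

Now fix an integer $C_1>C_0$. Add unknowns $\Lambda'\in\R[s_1,s_3]$, $\lambda\in\R[t]$ and $D_1,D_2$, with the equations
\[
\Lambda=s_2^{C_1}\Lambda',\qquad\Lambda'-\lambda=(s_1-t^{C_1})D_1+(s_3-t)D_2 .
\]
They imply $\lambda=\Lambda'(t^{C_1},t)=\sum_\nu X_{11}^\nu t^{j(\nu)}$. So (1) follows from Lemma~\ref{normal}(1).

For (2), write $j=C_1\nu_1+\nu_3$ with $0\le\nu_3<C_1$, and use the solution for $\nu=(\nu_1,C_1,\nu_3)$. Its degree is at most $(C_0/C_1)j+O(1)\le j$ for large $j$. The identity
\[
s_1^{\nu_1}s_3^{\nu_3}-t^j=(s_1^{\nu_1}-t^{C_1\nu_1})s_3^{\nu_3}+t^{C_1\nu_1}(s_3^{\nu_3}-t^{\nu_3})
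\]
solves the last equation with degree at most $j$ and height $1$.
\end{proof}

\section{Algorithms for prescribing or testing the gap}

Let $(a,b)$ satisfy the conditions in one of the three cases of Theorem~\ref{main}. After a rational affine change of the objective, and after replacing finitely many terms by $0$, we may assume that both sequences are nondecreasing on $\N$, are given by SDPs for all $k$, and satisfy $0\le b_k\le a_k\le1$. If their common limit is rational, we make it $1$.

The parameter $e$ and the equality constraints depend on the case:
\[
\begin{array}{c|l|c|l}
&\text{hypothesis for large }k&e&\text{equality constraints}\\ \hline
\text{(i)}&a_k\le b_{Ck}&1&z^{2C}=0\\
\text{(ii)}&a_k\le b_{k+c-1},\ c\ge1&c+1&w=0,\quad z-t^{2c}w=0\\
\text{(iii)}&a_k=b_k&1&\text{none}
\end{array}
\]
A variable $z$ or $w$ which does not occur in the last column is to be read as $0$.

\begin{algorithm}\label{alg}
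Input: $(a,b)$ as above.
\begin{enumerate}
\item[(1)] Apply Proposition~\ref{program} to $(b_{j+e+1})_j$ and to $(a_{j+e+1})_j$, with the same variable $t$. Call the distinguished unknowns $(\lambda_b,v_b)$ and $(\lambda_a,v_a)$. Let $\cS$ be the union of the two systems and the equation
\[
\lambda_a+\lambda_b+(1-t)D=1,\qquad D\in\R[t].
\]
Let $x$ be the tuple of all variables of $\cS$, including $t$.

\item[(2)] For large $j$, take the solution in Proposition~\ref{program}(2) for one system, zero for the other, and $D=1+t+\dots+t^{j-1}$. These are the \emph{standard solutions} of $\cS$. Their heights are bounded, so we can choose an integer $B\ge\sum|p_\alpha|2^{-|\alpha|}$ for all their unknowns $p$.

\item[(3)] For each unknown $p$ of $\cS$ put $\gamma_p=\frac14-|x_p|^2$. Introduce new unknowns, called multipliers, and the equations
\begin{align}
&B+p=\sigma_{p1}+\sigma_{p2}\gamma_p,\qquad B-p=\sigma_{p3}+\sigma_{p4}\gamma_p,\label{m1}\\
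&p=\sigma_{p5}\quad\text{if $p$ is required to be a sum of squares},\label{m2}\\
&\lambda_\iota=\tau_\iota+t\tau_\iota',\qquad t^e(\tau_\iota+t\tau_\iota'-\theta_\iota-t\theta_\iota')=0\qquad(\iota=a,b),\label{m3}\\
&v_a+v_b+\omega=1.\label{m4}
\end{align}
Use the first equation of \eqref{m1} to eliminate each $p$ from $\cS$ and from \eqref{m1}--\eqref{m4}. List all multipliers $\sigma,\tau,\tau',\theta,\theta',\omega$ as $\sigma_1,\dots,\sigma_\ell$. The remaining equations have the form
\begin{equation}\label{lin}
\sum_{i=1}^\ell\sigma_i\,n_i(x)=n_0(x),\qquad n_i\in\Q[x]^r .
\end{equation}

\item[(4)] Take new variables $y=(y_1,\dots,y_r)$. Let $\epsilon_i$ be $1$, $z$ or $tz$ if $\sigma_i$ is $\omega$, $\tau_a$ or $\tau_a'$ respectively, and $0$ otherwise. Output the problem
\begin{align}
\text{minimize }& f=1+n_0(x)\cdot y\nonumber\\
\text{subject to }& g_i=n_i(x)\cdot y+\epsilon_i\ge0,\ i=1,\dots,\ell,\label{pop3}
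\end{align}
together with the equality constraints in the table.
\end{enumerate}
\end{algorithm}

The second equation of \eqref{m3} serves only to fix degrees. The constraints belonging to $\tau_\iota,\theta_\iota$ have degree $e+1$, and those belonging to $\tau_\iota',\theta_\iota'$ have degree $e+2$.

\begin{lemma}\label{sound}
\begin{enumerate}
\item[(1)] A solution of \eqref{lin} in sums of squares of $\R[x]$ defines a solution of $\cS$. If $\deg\lambda_a\le j$ and $\deg\lambda_b\le j'$, then $1-\omega\le\max\{a_{j+e+1},b_{j'+e+1}\}$.
\item[(2)] The open set $\Omega=\{(x,y)\mid n_i(x)\cdot y>0,\ i=1,\dots,\ell\}$ has points arbitrarily close to the origin. Hence $\cI(K)=\langle z,w\rangle$.
\item[(3)] Suppose that $f-q=\sum_{i\ge0}\sigma_ig_i$ holds at $z=w=0$, with sums of squares $\sigma_i\in\R[x,y]$. Then the $\sigma_i$ do not involve $y$, they solve \eqref{lin}, and $q\le1-\omega$.
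\end{enumerate}
\end{lemma}

\begin{proof}
(1) Define $p$ by the first equation of \eqref{m1}. Then $|p|\le B$ on the cylinder $|x_p|<\frac12$, on which the other variables are unrestricted. So $p\in\R[x_p]$, and we have a solution of $\cS$. The coefficients of $\lambda_a$ and $\lambda_b$ are nonnegative with total sum $1$. The bound follows from \eqref{m4}, Proposition~\ref{program}(1) and monotonicity.

(2) Let all coordinates of $x^0$ be small and positive, and let $\sum s_in_i(x^0)=0$ with real $s_i\ge0$. Since $\gamma_p(x^0)>0$, the equations coming from \eqref{m1} force the $s_i$ belonging to $\sigma_{p1},\dots,\sigma_{p4}$ to vanish. Since $t>0$, \eqref{m2}--\eqref{m4} then force the others to vanish. By Gordan's theorem, $(x^0,y)\in\Omega$ for some $y$, and $y$ can be scaled down.

(3) Fix $(x,y)\in\Omega$ and consider the points $(x,sy)$ as $s\to\infty$. The terms $\sigma_ig_i$ are nonnegative there, and their sum is $O(s)$. For $i\ge1$, $g_i$ grows like $s$. As $\Omega$ is open, $\sigma_i$ has degree $0$ in $y$ for $i\ge1$. The degree of $\sigma_0$ in $y$ is at most $1$ and even, so it is $0$ too. Comparing coefficients in $y$ gives \eqref{lin} and $1-q=\sigma_0+\omega$.
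\end{proof}

\begin{proposition}\label{realize}
Problem \eqref{pop3} realizes $(a,b)$.
\end{proposition}

\begin{proof}
Let $k$ be large and $j=k-e-1$.

\emph{Lower bounds.} Take a standard solution for this $j$. Lemma~\ref{ball} provides multipliers in \eqref{m1}; for $p=0$ we use constants. Since the solution has degree at most $j$, the multipliers in \eqref{m1}, \eqref{m2} and \eqref{m4} satisfy $\deg\sigma_ig_i\le j+2\le k$. If $\lambda_\iota=t^j$, take $\tau_\iota=\theta_\iota=t^j$ for even $j$, and $\tau'_\iota=\theta'_\iota=t^{j-1}$ for odd $j$. The other multipliers in \eqref{m3} are zero. The terms so obtained have degree $k$. By \eqref{lin},
\[
f-v_a-v_b+z\lambda_a=\sum_{i\ge1}\sigma_ig_i\in M_k .
\]
The two standard solutions therefore give
\[
f-b_k\in M_k,\qquad f-a_k+zt^j\in M_k .
\]
Hence $q_k^*\ge b_k$. By Lemma~\ref{zero} and the choice of $e$, every feasible $L$ has $L(zt^j)=0$. Hence $f_k^*\ge a_k$.

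\emph{Upper bound for $f_k^*$.} By Lemma~\ref{closed} and Lemma~\ref{sound}(2), $f-f_k^*\in M_k+\langle z,w\rangle$. Set $z=w=0$ and apply Lemma~\ref{sound}(3). By \eqref{m3} and the degrees of the constraints, $\lambda_a$ and $\lambda_b$ have degree at most $k-e-1$. Lemma~\ref{sound}(1) gives $f_k^*\le\max\{a_k,b_k\}=a_k$. This finishes case (iii).

\emph{Upper bound for $q_k^*$.} Take a representation of $f-q$ in $M_k$. As before, its restriction to $z=w=0$ gives a solution of $\cS$ with $q\le1-\omega$ and $\deg\lambda_b\le k-e-1$. We show that $\lambda_a$ has smaller degree.

In the representation, set all variables except $t$ and $z$ equal to zero. We obtain an identity in $\R[t,z]$,
\[
1-q=\sigma_0+\omega+\varphi+z^Nh,\qquad\varphi=z(\tau_a+t\tau_a'),\qquad\deg h\le\delta,
\]
where $(N,\delta)=(2C,\,k-2C)$ in case (i) and $(N,\delta)=(1,\,k-2c-1)$ in case (ii). On the region $t\ge1$, $0\le z\le t^{-\delta/N}$, the term $z^Nh$ is bounded, while $\sigma_0$, $\omega$ and $\varphi$ are nonnegative. So $\varphi$ is bounded there.

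The polynomials $\zeta\mapsto\varphi(t,\zeta t^{-\delta/N})$ have degree at most $k$, and they are bounded on $[0,1]$ uniformly for $t\ge1$. Their linear coefficients $\lambda_a(t)\,t^{-\delta/N}$ are therefore bounded. Thus $\deg\lambda_a\le\delta/N$.

In case (i) this gives $\deg\lambda_a+e+1\le k/(2C)+1\le\lfloor k/C\rfloor$, and $a_{\lfloor k/C\rfloor}\le b_k$. In case (ii) it gives $\deg\lambda_a+e+1\le k-c+1$, and $a_{k-c+1}\le b_k$. In both cases $q\le b_k$, by Lemma~\ref{sound}(1).
\end{proof}

To make $K$ compact we adapt an example of Jacobi and Prestel \cite{JP}.

\begin{proof}[Proof of Theorem~\ref{main}]
Necessity was shown in Section 2. For sufficiency, let $X$ be the tuple of all variables of \eqref{pop3}. Add variables $u_1,u_2$ and, for a large integer $R$, the constraints
\[
u_1-1\ge0,\qquad u_2-1\ge0,\qquad R-u_1u_2(1+|X|^2)\ge0 .
\]
The new feasible set is compact and has interior points in the subspace $z=w=0$. Thus its vanishing ideal is $\langle z,w\rangle$, which equals $I$ in case (ii) and is zero in case (iii). The point $X=0$, $u=(1,1)$ is feasible and has $f=1$. So the minimum is $1$ if the relaxations tend to $1$. It remains to show that their values have not changed.

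Let $\gamma$ run over $1$, $u_1-1$, $u_2-1$ and $-u_1u_2$. For nonzero sums of squares $\sigma_\gamma\in\R[u]$, the leading exponents of the products $\sigma_\gamma\gamma$ differ modulo $2$. Hence $\sum\sigma_\gamma\gamma=0$ forces all $\sigma_\gamma=0$. The cone of such sums with terms of degree at most $k$ is therefore closed and omits $-1$. So some functional $L_0$ on $\R[u]_k$ is nonnegative on this cone and has $L_0(1)=1$.

Define $E\colon\R[X,u]_k\to\R[X]_k$ by applying $L_0$ to the variables $u$. For $p=\sum u^\alpha p_\alpha(X)$ with $\deg\gamma p^2\le k$, the polynomial
\[
E(\gamma p^2)=\sum L_0(\gamma u^{\alpha+\beta})\,p_\alpha p_\beta
\]
is a sum of squares of degree at most $2\deg p$. It follows that the new cone $M_k'$ satisfies $E(M_k')\subset M_k\subset M_k'$. Since $E$ is the identity on $\R[X]_k$, the dual values agree. So do the primal values, by restriction in one direction and by $L\mapsto L\circ E$ in the other.
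\end{proof}

Finally we show that no verifiable condition can be both necessary and sufficient for the absence of gaps.

\begin{theorem}\label{undec}
For POPs with rational coefficients, $K$ compact and $\cI(K)=I$, no algorithm decides whether $f_k^*=q_k^*$ for all $k\ge k_0$. No algorithm decides whether $f_k^*=q_k^*$ for all large $k$, even if $M$ is Archimedean.
\end{theorem}

\begin{proof}
Our constructions are effective. From algorithms for $a$ and $b$ with given time bounds, satisfying the hypothesis in the table for all $k$, one computes the POP and an order $k_1$ from which on it has the prescribed values.

Given a Turing machine $T$, let $a_k=1$ if $T$ halts within $k$ steps, and $a_k=0$ otherwise. Let $b_0=0$ and $b_k=a_{k-1}$. Use case (ii), and raise $k_0$ above $k_1$. The resulting POP has a gap at some order if and only if $T$ halts at a time at least $k_0$. This proves the first assertion.

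For the second, let $a_k=b_k$ be $1$ if $T$ halts within $k$ steps, and $k/(k+1)$ otherwise. Take \eqref{pop3} in case (iii) and add the constraint $1-|x|^2-|y|^2\ge0$. This problem is Archimedean and has interior points. Its values $v_k$ satisfy $a_k\le v_k\le1$ for large $k$. If $T$ halts, then $v_k=1$ for large $k$.

Conversely, let $v_k=1$. By Lemma~\ref{closed},
\[
f-1=\sum_{i\ge0}\sigma_ig_i+\sigma\,(1-|x|^2-|y|^2).
\]
At $y=0$ this reads $0=\sigma_0+\omega+\sigma(1-|x|^2)$. So the sums of squares $\sigma_0$, $\omega$ and $\sigma$ vanish at $y=0$, and therefore vanish there to second order. The terms linear in $y$ then give a solution of \eqref{lin} with $\omega=0$. By Lemma~\ref{sound}(1), some $a_j$ equals $1$, so $T$ halts.

Thus $(v_k)$ is eventually constant if and only if $T$ halts. Theorem~\ref{delay} with $c=2$ produces an Archimedean POP with $\cI(K)=I$ whose gap at a large order $k$ is $v_{k-7}-v_{k-8}$.
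\end{proof}

\end{document}
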